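# A distribution-free bound on the error of a special density estimate, for all initial guesses at once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimate $f_n^{(m)}$ of De Bruin *et al.* [8] and Albers *et al.* [2] adapts an initial guess $\psi$ of a density $f$ to a sample of size $n$, using subsamples of size $m$. We prove that its stochastic $L_1$ error is at most of order $m^{1/4}n^{-1/2}$, with absolute constants. The bound holds for every density on an interval, simultaneously for all $m\le n$ and all guesses that are positive on that interval. The guess may therefore be taken from the data.

With a fixed guess, the estimate is consistent for every $f$ if and only if $m\to\infty$. If $\log(f/\psi)$ has variation at most $V$, where $n^{-1/2}\le V\le n^{1/4}$, a suitable $m$ gives the minimax order $(V/n)^{1/3}$. So does a data-driven $m$. Linear estimates already fail when $V$ is of order $\log n$.

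## 1 Introduction

Let $X_1,\dots,X_n$ be an independent sample from a density $f$ on an open interval $\mathcal X$, with distribution function $F$. A *guess* is a density $\psi$ on $\mathcal X$ that is positive almost everywhere, with distribution function $\Psi$. Let $y_{[1]},\dots,y_{[n]}$ be the ordered values $\Psi(X_i)$, put $y_{[0]}=0$, $y_{[n+1]}=1$, and define

$$B_n(p)=\sum_{i=0}^{n+1}y_{[i]}\binom{n+1}{i}p^i(1-p)^{n+1-i}.$$

Let $B_n^{(m)}$ be the average of the corresponding polynomials over all subsamples of size $m$. The estimate $f_n^{(m)}$ is the derivative of $(B_n^{(m)})^{-1}\circ\Psi$. De Bruin *et al.* [8] introduced the case $m=n$, and Albers *et al.* [2] the general case.

The report [1] derives a standard error for $m=n$ and $\psi=f$. For general $m$ it suggests the order $m^{1/4}n^{-1/2}$, but doubts that a theoretical analysis is possible. The method also presumes a guess made in advance, whereas in practice the guess is often influenced by the data.

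This paper treats both difficulties. Let $\bar f_n^{(m)}$ be the estimate computed, with the same guess, from the ideal sample $F^{-1}(i/(n+1))$, $i=1,\dots,n$. We call $\|f_n^{(m)}-\bar f_n^{(m)}\|_1$ the *stochastic error* and $\|\bar f_n^{(m)}-f\|_1$ the *bias*. Our main result, Theorem 3.1, states that almost surely

$$\sup_{\psi}\ \|f_n^{(m)}-\bar f_n^{(m)}\|_1\ \le\ \frac{C_0\,m^{1/4}+Z_n}{\sqrt n}\qquad(1\le m\le n).$$

Here $C_0$ is an absolute constant, and $Z_n$ is distribution-free with moments bounded in $n$. No smoothness, boundedness or tail condition is imposed on $f$. The supremum includes guesses fitted to the sample in any way whatever.

The result rests on a deterministic inequality comparing the estimates from two samples (Section 2). Its proof regards $\psi$ as a prior. When the sample is moved, the estimated distribution function moves at a velocity that is a posterior expectation, and the variation of that expectation can be bounded independently of the prior. Section 4 bounds the bias. Section 5 deduces consistency, minimax optimality and a rule for choosing $m$.

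Smoothing of the quantile function goes back to Parzen [19]. The theory for its derivative is pointwise or locally uniform and assumes smoothness; see Falk [12], Cheng [7] and, recently, Jacobsen and Neumeyer [17]. Hjort and Petrone [15] invert a Bernstein quantile function without using a guess. We know of no $L_1$ theory valid for all densities for any of these estimates. For kernel estimates such a theory exists (Devroye and Györfi [9]), but at a fixed bandwidth their stochastic error does not tend to zero uniformly in $f$.

Bounds of order $\sqrt{d/n}$, based on unions of $d$ intervals, are familiar for minimum distance estimates [10, 6, 3], and we use the same empirical process. Counting the parameters of $B_n^{(m)}$ would suggest $d=m$. Section 2 shows that $d=\sqrt m$ suffices. Cube-root rates under logarithmic variation constraints are known for other estimates (Birgé [5], Bassett and Sharpnack [4]). What is new in that part is that $f_n^{(m)}$ attains them, relative to an arbitrary guess.

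Throughout, $q=1-p$, $b_{m,j}=\binom mj p^jq^{m-j}$, and TV denotes total variation. Constants $c,C>0$ are absolute unless stated otherwise.

## 2 The stability of $f_n^{(m)}$

Fix $m\le n$ and a guess $\psi$. Let $J_i$ count the elements of $\{1,\dots,i\}$ in a random $m$-subset of $\{1,\dots,n\}$, so that

$$h_{ij}=\mathrm P(J_i=j)=\binom ij\binom{n-i}{m-j}\Big/\binom nm .$$

With $S\sim\mathrm B(m+1,p)$ independent of $J_i$, put

$$K_i(p)=\mathrm P(S>J_i),\qquad k_i=K_i'=\sum_{j=0}^m k_{ij},\qquad k_{ij}=(m+1)h_{ij}b_{m,j}.$$

For nondecreasing $N:\mathcal X\to\{0,\dots,n\}$ define

$$B[N](p)=\int K_{N(x)}(p)\,\psi(x)\,dx,\qquad f[N]=(B[N]^{-1}\circ\Psi)'.\tag{2.1}$$

The $j$th smallest transformed value in a subsample equals the $\psi$-measure of the set of $x$ having fewer than $j$ subsample points at or below them. This also holds for $j=0$ and $j=m+1$. Hence $f_n^{(m)}=f[N]$ for $N(x)=\#\{i:X_i\le x\}$.

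A nonnegative kernel is TP$_2$ if its ordered $2\times2$ minors are nonnegative. We use two standard facts (Karlin [18]). Compositions of TP$_2$ kernels are TP$_2$. A TP$_2$ joint density makes each variable stochastically increasing in the other. The kernel $b_{m,j}(p)$ is TP$_2$. So is $h_{ij}$, which up to row and column factors is a log-concave function of $i-j$.

**Lemma 2.1** *For $0\le i<n$ we have $\ell_i:=K_i-K_{i+1}=\sum_{j=0}^{m-1}\ell_{ij}$, where $\ell_{ij}$ is a nonnegative multiple of $p^{j+1}q^{m-j}$ and*

$$\ell_{ij}^2=\frac{pq}{(i+1)(n-i)}\,k_{ij}\,k_{i+1,j+1}.\tag{2.2}$$

*Furthermore*

$$\ell_i=\frac{p\,a}{n-i}\,k_i=\frac{q\,a^*}{i+1}\,k_{i+1},$$

*where $a$ is nonincreasing and $a^*$ is nondecreasing in both $i$ and $p$, with $0<a\le m$ and $0<aa^*\le1$.*

**Proof.** Take $\ell_{ij}=\mathrm P(J_i=j,\ J_{i+1}=j+1)\,b_{m+1,j+1}$. The probability equals both $h_{ij}\frac{m-j}{n-i}$ and $h_{i+1,j+1}\frac{j+1}{i+1}$. Therefore

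$$\ell_{ij}=\frac p{n-i}\,\frac{m-j}{j+1}\,k_{ij}=\frac q{i+1}\,\frac{j+1}{m-j}\,k_{i+1,j+1},$$

which gives (2.2). Thus $a$ is the mean of $(m-j)/(j+1)$ under the weights $k_{ij}/k_i$, and $a^*$ is the mean of $j/(m-j+1)$ under $k_{i+1,j}/k_{i+1}$. Both distributions increase stochastically with $i$ and with $p$. Finally, $aa^*\le1$ follows from (2.2) and the Cauchy–Schwarz inequality. □

Now let $N_0\le N_1$ be two such functions, with $\Delta=N_1-N_0\ge1$ wherever $N_0<n$. For $0<t<1$ consider an auxiliary Markov chain $X\to I\to I^+\to J\to W$, defined as follows.

- $X$ has density $\psi$.
- If $N_0(X)<n$, then $I-N_0(X)\sim\mathrm B(\Delta(X)-1,t)$ and $I^+-I\sim\mathrm B(1,t)$. Otherwise $I=I^+=n$.
- Given $I^+=i$, the variable $J$ is distributed as $J_i$.
- Given $J=j$, the variable $W$ has density $(m+1)b_{m,j}$.

Write $\mathbf E_p$ and $\mathrm P_p$ for conditioning on $W=p$. Let $B_t$ and $b_t$ be the distribution function and density of $W$. Given $X$, we have $I^+-N_0(X)\sim\mathrm B(\Delta(X),t)$. So $B_t$ is a polynomial in $(t,p)$, running from $B[N_0]$ at $t=0$ to $B[N_1]$ at $t=1$. Differentiation gives $-\partial_tB_t=\mathbf E[\Delta(X)\ell_I]$, where $\ell_n=0$. Hence

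$$v_t(p):=-\frac{\partial_tB_t(p)}{b_t(p)}=\mathbf E_p[\Delta(X)R_I(p)],\qquad R_i=\frac{\ell_i}{(1-t)k_i+tk_{i+1}},\quad R_n=0.$$

We have $\partial_tB_t^{-1}=v_t\circ B_t^{-1}$, and total variation is invariant under increasing reparametrization. Thus

$$\|f[N_1]-f[N_0]\|_1=\mathrm{TV}(B_1^{-1}-B_0^{-1})\le\int_0^1\mathrm{TV}(v_t)\,dt.\tag{2.3}$$

**Lemma 2.2** *There is a process $(X(p),I(p))$, $0<p<1$, nondecreasing in both coordinates, whose law at each $p$ is that of $(X,I)$ under $\mathrm P_p$.*

**Proof.** When $N_0(x)<n$, the probability of $I=i$ given $X=x$ is, up to row and column factors,

$$\frac1{(i-N_0(x))!\,(N_1(x)-1-i)!},$$

interpreted as zero if an argument is negative. This is TP$_2$ because $1/j!$ is log-concave. The point mass at $n$ for the remaining $x$ preserves that property. The other transitions are TP$_2$ as well.

So $I$ is stochastically increasing in $W$, and $X$ in $I$. Since $X$ and $W$ are independent given $I$, two successive quantile transformations give the process. □

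We split the range of $I$ into blocks. For $r=1,2,4,\dots$ with $r\le n$, the *lower block* of size $r$ is

$$\{i:\ r/2<i+1\le r,\ \ i+1\le n-i\}.$$

The *upper block* is $\{i: r/2<n-i\le r,\ n-i<i+1\}$. These blocks partition $\{0,\dots,n-1\}$. Put

$$\tau=\sqrt{t(1-t)},\qquad M=\frac1{\tau\sqrt{rn}}.$$

In either block $(i+1)(n-i)\ge rn/4$. By (2.2) and the inequality between arithmetic and geometric means,

$$\ell_{ij}\le M\sqrt{pq}\,\{(1-t)k_{ij}+tk_{i+1,j+1}\},\qquad\text{so}\qquad R_i\le M\sqrt{pq}.\tag{2.4}$$

The next two lemmas are proved for lower blocks. The arguments for upper blocks follow by reversing the order on $\mathcal X$ and replacing $(I,I^+,J,p,t)$ by $(n-1-I,\,n-I^+,\,m-J,\,q,\,1-t)$.

**Lemma 2.3** *Let $i(p)$ be nondecreasing. Put $\rho(p)=R_{i(p)}(p)$ when $i(p)$ lies in a given block of size $r$, and $\rho(p)=0$ otherwise. Then $\mathrm{TV}(\rho)\le CM$.*

**Proof.** Work on the interval where $i=i(p)$ lies in the block. By Lemma 2.1, both

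$$\theta=\frac{n\,p\,a^*}{n-i}\qquad\text{and}\qquad\frac\theta\rho=n\left\{(1-t)\frac{a^*}a+t\,\frac{(i+1)p}{(n-i)q}\right\}$$

are nondecreasing there. Using $aa^*\le1$, $n-i\ge n/2$ and (2.4), we get

$$\rho\le\frac{pa}{(1-t)(n-i)}\le\frac4{(1-t)n\theta},\qquad \rho^3\le M^2p\,\frac{a^*}{t(i+1)}\le\frac{2M^2\theta}{tr}.$$

With $s=\theta/(Mtr)$ these inequalities give $\rho\le4M\min(s^{1/3},s^{-1})$.

On the interval where $2^l\le s<2^{l+1}$, the function $\rho$ is the product of the monotone functions $s$ and $\rho/s$. This piece of $\rho$, extended by zero, therefore has variation at most $CM\min(2^{l/3},2^{-l})$. Sum over $l\in\mathbb Z$. □

For a function $\alpha$ on an interval $E$, define

$$\|\alpha\|_{d,E}=\sup_E|\alpha|+\sup_{x_0\le\dots\le x_d\text{ in }E}\ \sum_{j=1}^d|\alpha(x_j)-\alpha(x_{j-1})|.$$

Also put

$$d_r=\left\lceil\min\{\sqrt r,\ \sqrt m\,(r/n)^{1/4}\}\right\rceil,\qquad w_r=\min\{1,\ m^{3/2}(r/n)^{1/4}\}.$$

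**Lemma 2.4** *Let $A$ be the event that $I$ lies in a given block of size $r$, and suppose that $X\in E$ on $A$. For bounded $\gamma$ put $u_\gamma(p)=\mathbf E_p[\gamma(X)R_I(p)1_A]$. Then*

$$\mathrm{TV}(u_\Delta)\le C\,\tau^{-3/2}\,\frac{w_r}{\sqrt{rn}}\,\|\Delta\|_{d_r,E}.$$

**Proof.** We may assume $\mathrm P(A)>0$. Write $D=\|\Delta\|_{d_r,E}$.

*Decomposition.* Traverse the step function $\Delta$ on $E$ from left to right. Let $\Delta_1$ start at its first value, and reset $\Delta_1$ to the current value of $\Delta$ whenever they differ by more than $D/d_r$. There are fewer than $d_r$ resets, since otherwise $d_r$ successive increments would add up to more than $D$. Thus $\Delta=\Delta_1+\Delta_2$ on $E$, with

$$\sup|\Delta_1|\le D,\qquad\mathrm{TV}(\Delta_1)\le D,\qquad\sup|\Delta_2|\le D/d_r.$$

*The first part.* Represent $u_{\Delta_1}$ through the process of Lemma 2.2. Along each path, $\Delta_1(X(p))$ has variation at most $D$. By (2.4) and Lemma 2.3, its product with $\rho$ has variation at most $CMD$. Taking expectations gives $\mathrm{TV}(u_{\Delta_1})\le CMD$.

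*The second part.* Put $\pi_i=\mathrm P(I=i)$, $\gamma_i=\mathbf E(\gamma(X)\mid I=i)$ and $\mu(p)=\mathbf E_pJ$. Then $u_\gamma=b_t^{-1}\sum\pi_i\gamma_i\ell_{ij}$, where $i$ runs through the block. Since $pq\,\ell_{ij}'=(j+q-mp)\ell_{ij}$ and $pq\,b_t'=(\mu-mp)b_t$,

$$pq\,u_\gamma'=b_t^{-1}\sum\pi_i\gamma_i\,\ell_{ij}\,(j+q-\mu).\tag{2.5}$$

The two terms on the right of (2.4) correspond to $J=j$ and $J=j+1$. Hence

$$|u_\gamma'|\le\frac{M\sup_E|\gamma|}{\sqrt{pq}}\ \mathbf E_p\big[1_A(|J-\mu|+1)\big].$$

Let $\omega(p)=\mathrm P_p(A)$ and $\mu_A(p)=\mathbf E_p(J\mid A)$. The posterior depends on $p$ through the factor $(p/q)^J$. Consequently

$$pq\,\omega'=\omega(\mu_A-\mu),\qquad pq\,\mu_A'=\mathrm{Var}_p(J\mid A),$$

and $\mathbf E_p[1_A|J-\mu|]\le\sqrt{pq\,\mu_A'}+pq|\omega'|$. Lemma 2.2 gives $\mathrm{TV}(\omega)\le2$. We conclude that

$$\mathrm{TV}(u_\gamma)\le M\sup_E|\gamma|\left(\int_0^1\sqrt{\mu_A'}\,dp+5\right).\tag{2.6}$$

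On $A$ we have $J\le I^+\le r$, so the integral is at most $\sqrt r$. For a second bound we claim that

$$\mathbf E_p(J\mid I^+=i)\le2m\sqrt{i/(nq)}.$$

If $i>n/4$ this follows from $J\le m$, and if $m>n/2$ it follows from $J\le i$. Otherwise $n-i-m\ge n/4$, and

$$(j+1)^2k_{i,j+1}=\frac{(i-j)(m-j)^2p}{(n-i-m+j+1)\,q}\,k_{ij}\le\frac{4im^2}{nq}\,k_{ij}.$$

Summation over $j$ bounds the second moment and proves the claim. Thus $\mu_A\le2m\sqrt{r/(nq)}$. By Cauchy–Schwarz and integration by parts,

$$\Big(\int_0^1\sqrt{\mu_A'}\,dp\Big)^2\le4\int_0^1q^{3/4}\mu_A'\,dp\le3\int_0^1q^{-1/4}\mu_A\,dp\le24m\sqrt{r/n}.$$

The integral in (2.6) is therefore at most $5d_r$. Hence $\mathrm{TV}(u_{\Delta_2})\le CMD$, which proves the lemma when $w_r=1$.

*Small blocks.* Since $a\le m$, we have $R_i\le2m/((1-t)n)$. The geometric mean of this bound and (2.4) is at most

$$\sqrt{2m}\,\tau^{-3/2}(r/n)^{1/4}(rn)^{-1/2}(pq)^{1/4}.$$

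In (2.5) we have $|j+q-\mu|\le m$, so $|u_\Delta'|\le mD\max_iR_i/(pq)$, with the maximum taken over the block. Integration proves the lemma when $w_r<1$. □

**Theorem 2.1** *Let $N,N':\mathcal X\to\{0,\dots,n\}$ be nondecreasing. Put $E_r=\{N\wedge N'\le r\}$ and $E_r'=\{N\vee N'\ge n-r\}$. For every guess and every $m\le n$,*

$$\|f[N]-f[N']\|_1\le\frac C{\sqrt n}\sum_{r=1,2,4,\dots\le n}\frac{w_r}{\sqrt r}\Big(1+\|N-N'\|_{d_r,E_r}+\|N-N'\|_{d_r,E_r'}\Big).$$

**Proof.** Put $N_1=\min\{n,(N\vee N')+1\}$ and first take $N_0=N$. Then

$$\Delta=(N'-N)_++1\{N\vee N'<n\},$$

so $\|\Delta\|_{d,E}\le\|N-N'\|_{d,E}+2$. If $I<n$, then $N_0(X)\le I<N_1(X)$. Thus $X\in E_r$ on the lower block and $X\in E_r'$ on the upper block.

Sum Lemma 2.4 over the blocks and apply (2.3), noting that $\int_0^1\tau^{-3/2}dt<\infty$. Repeat with $N_0=N'$ and use the triangle inequality. □

## 3 The stochastic error of $f_n^{(m)}$

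The bound in Theorem 2.1 does not involve $\psi$. This is what permits the guess to depend on the data.

**Theorem 3.1** *There are an absolute constant $C_0$ and nonnegative random variables $Z_n$, functions of $F(X_1),\dots,F(X_n)$ only, with $\sup_n\mathbf EZ_n^k<\infty$ for every $k$, such that the following holds. For every density $f$, with probability one,*

$$\|f_n^{(m)}-\bar f_n^{(m)}\|_1\le\frac{C_0m^{1/4}+Z_n}{\sqrt n}$$

*for all $1\le m\le n$ and all guesses $\psi$.*

**Proof.** Put $U_i=F(X_i)$ and $i(u)=\min\{n,\lfloor(n+1)u\rfloor\}$. The counting function of the ideal sample is $i(F(x))$. Almost surely, the two counting functions differ by $\alpha\circ F$, where

$$\alpha(u)=\#\{j:U_j\le u\}-i(u).$$

The set $F(E_r)$ is contained in $[0,U_{[r+1]}]$ or in $[0,(r+1)/(n+1)]$, where $U_{[n+1]}=1$. The situation for $E_r'$ is symmetric.

Since $d_r\le r$, Lemma 3.1 below bounds the bracket in Theorem 2.1 by $\sqrt r\,(C\sqrt{d_r}+\zeta_r)$. The variables $\zeta_r\ge0$ do not depend on $m$ or $\psi$, and each of their moments is bounded uniformly in $r$ and $n$. Moreover,

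$$\sqrt{d_r}\le1+m^{1/4}(r/n)^{1/8},\qquad w_r\le\min\{1,\ m^{1/8}(r/n)^{1/48}\}.$$

Summing over dyadic $r$ gives

$$\sqrt n\,\|f_n^{(m)}-\bar f_n^{(m)}\|_1\le Cm^{1/4}+m^{1/8}Y,\qquad Y=C\sum_r(r/n)^{1/48}\zeta_r.$$

The moments of $Y$ are bounded, by Minkowski's inequality. As $m^{1/8}Y\le m^{1/4}+Y^2$, we may take $Z_n=Y^2$. □

**Lemma 3.1** *Let $1\le r\le n$, and let $\theta$ be $U_{[r+1]}$ or $(r+1)/(n+1)$. There is a random variable $\zeta\ge0$, each moment of which is bounded uniformly in $r$ and $n$, such that*

$$\|\alpha\|_{d,[0,\theta]}\le\sqrt r\,(C\sqrt d+\zeta)\qquad(1\le d\le r).$$

**Proof.** Let $\nu$ be the number of $U_j$ below $\theta$. Given $(\theta,\nu)$, these points are independent and uniform on $[0,\theta]$. On this interval,

$$\alpha(u)=\alpha_0(u)+(\nu-(n+1)\theta)\,u/\theta+e(u),$$

where $\alpha_0$ is their counting function minus $\nu u/\theta$, and $|e|\le2$. Hence

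$$\|\alpha\|_d\le\|\alpha_0\|_d+2|\nu-(n+1)\theta|+6d.$$

For a class of sets of VC dimension $v$, the expected maximal deviation of the counts in a sample of size $\nu$ is at most $C\sqrt{v\nu}$ [10, Chapters 3 and 4]. Unions of $d$ intervals have dimension $2d$. So $\|\alpha_0\|_d$ has conditional expectation at most $C\sqrt{d\nu}$.

Moving one point changes this norm by at most 3. By the bounded difference inequality [10, Chapter 2], it exceeds its expectation by $(\sqrt d+z)\sqrt\nu$ with probability at most $\exp\{-2(d+z^2)/9\}$. A union bound over $d$ gives

$$\|\alpha_0\|_d\le\sqrt\nu\,(C\sqrt d+\zeta_0)\quad\text{for all }d,\qquad\mathrm P(\zeta_0>z)\le Ce^{-2z^2/9}.$$

The variable $\xi=(|\nu-r|+|(n+1)\theta-r|)/\sqrt r$ has uniformly bounded moments, by the usual binomial and beta moment bounds. For $d\le r$ we have $\sqrt{d\nu}\le\sqrt{dr}+|\nu-r|$ and $d\le\sqrt{dr}$. Thus $\zeta=C(1+\xi)(1+\zeta_0)$ will do. □

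## 4 The bias of $f_n^{(m)}$

Bars denote quantities computed from the ideal sample. Write

$$\beta_m=\|\bar f_n^{(m)}-f\|_1,\qquad k(u,p)=k_{i(u)}(p),\qquad H(u,p)=K_{i(u)}(p)-1\{u\le p\}.$$

Because $\sum_ih_{ij}=(n+1)/(m+1)$, the kernel $k$ integrates to one in each argument. In particular $\int_0^1H(u,p)\,du=0$. By (2.1),

$$\bar b(p)=\int k(F(x),p)\,\psi(x)\,dx,\qquad 1=\int k(F(x),p)\,f(x)\,dx.\tag{4.1}$$

**Lemma 4.1** *For $1\le m\le n$,*

$$|H(u,p)|\le C\exp\left\{-\frac{c\,m(u-p)^2}{pq+|u-p|}\right\}.$$

**Proof.** The bound is trivial if $m|u-p|\le4$. Otherwise, the mean of $S-J_{i(u)}$ is within 2 of $m(p-u)$. Thus $|H|$ is at most the probability of a deviation of size $m|u-p|/2$.

The moment generating function of a hypergeometric variable is bounded by that of the corresponding binomial variable (Hoeffding [16, Theorem 4]). Bernstein's inequality therefore applies, with variance parameter at most $Cm(pq+|u-p|)$. □

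Let $V(f,\psi)$ be the smallest total variation on $\mathcal X$ of a version of $\log(f/\psi)$, possibly infinite. As in [1], write $B=\Psi\circ F^{-1}$ and $b=B'$.

**Theorem 4.1** *The following hold for $1\le m\le n$.*

*(a) Always $\beta_m\le2\|f-\psi\|_1$.*

*(b) Let $m=m_n\to\infty$, and let the guesses $\psi_n$ converge in $L_1$ to a guess $\psi$. Then $\beta_{m_n}\to0$ for every $f$.*

*(c) Always $\beta_m\le C\,V(f,\psi)/\sqrt m$.*

*(d) Suppose that $B$ is $C^3$ on $(0,1)$ with $b>0$, and that for some $L$ the function $\phi=\log b$ satisfies $|\phi'(p)|\le L/(pq)$ and $|\phi''(p)|\le L/(pq)^2$. Then $\beta_m\le C_{f,\psi}\log(m+1)/m$.*

**Proof.** (a) We have $\|\bar f-\psi\|_1=\mathrm{TV}(\bar B-\mathrm{id})=\int|\bar b-1|\,dp$. By (4.1) this is at most $\|\psi-f\|_1$.

(b) Fix $x$ and $p\in(F(x),1)$. By Lemma 4.1,

$$\liminf\bar B_n(p)\ge\int_{\{F<p\}}\psi>\Psi(x)=\lim\Psi_n(x).$$

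So $\bar F_n(x)<p$ eventually. With the symmetric argument, $\bar F_n\to F$ pointwise.

Next, (4.1) and Cauchy–Schwarz give

$$\int\sqrt{\bar f_n\psi_n}\,dx=\int_0^1\sqrt{\bar b_n}\,dp\ge\int\sqrt{f\psi_n}\,dx.\tag{4.2}$$

We finish with a strict convexity argument of the kind used by Visintin [21]. Let $\chi$ be a weak $L_2$ limit point of $\sqrt{\bar f_n}$. For each interval $E$ we have $\int_E\chi^2\le\lim\int_E\bar f_n=\int_Ef$. Hence $\chi\le\sqrt f$ almost everywhere.

By (4.2), $\int\chi\sqrt\psi\ge\int\sqrt{f\psi}$. Since $\psi>0$, it follows that $\chi=\sqrt f$. All norms equal one, so $\sqrt{\bar f_n}\to\sqrt f$ strongly in $L_2$. Hence $\bar f_n\to f$ in $L_1$.

For the last two parts, put $T=F\circ\Psi^{-1}\circ\bar B$. Then

$$\beta_m=\mathrm{TV}(T-\mathrm{id})=2\int_0^1(1-T')_+\,dp.\tag{4.3}$$

Wherever $\bar B(p)$ lies in the range of $B$, we have $B(T)=\bar B$ and, almost everywhere, $T'=\bar b/b(T)$.

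(c) Assume $V=V(f,\psi)<\infty$ and put $h=m^{-1/2}$. The function $\phi=\log b$ has variation $V$. Let $\lambda=|d\phi|$. Call $p$ *good* if

$$|\phi(u)-\phi(p)|\le\varepsilon|u-p|/h\quad\text{for all }u,$$

where $\varepsilon\le1$ is chosen below. By the Hardy–Littlewood maximal inequality for $\lambda$, the remaining points have measure at most $CVh/\varepsilon$.

For good $p$, Lemma 4.1 gives

$$|\bar B(p)-B(p)|=\left|\int H(u,p)b(u)\,du\right|\le C_1h\,b(p),$$

with $C_1\ge1$ independent of $\varepsilon$. Take $\varepsilon=1/(3C_1)$. Then $b\ge b(p)/e$ within distance $3C_1h$ of $p$, which forces $|T(p)-p|\le3C_1h$.

By Jensen's inequality, $\log\bar b(p)\ge\int k(u,p)\phi(u)\,du$. Consequently, for almost every good $p$,

$$(1-T'(p))_+\le\lambda[p-3C_1h,\ p+3C_1h]+\int k(u,p)|\phi(u)-\phi(p)|\,du.$$

The first term has integral at most $6C_1hV$. Under the joint density $k$, the probability that a given $s$ lies between the two coordinates is $\int|H(u,s)|\,du\le Ch$. So the second term has integral at most $ChV$. Now apply (4.3).

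(d) Here constants may depend on $f$ and $\psi$, and $m$ may be assumed large. The points with $pq<\Lambda\log m/m$ contribute at most $C\Lambda\log m/m$ to (4.3). Consider any other $p$.

Let $\Pi$ be the law of $F(X)$ when $X$ has density $\psi$. It consists of $b(u)\,du$ and possibly atoms at 0 and 1. We have

$$\bar B(p)-B(p)=\int H(u,p)\,\{\Pi(du)-b(p)\,du\}.$$

In the window $|u-p|\le pq/2$ we have $|b(u)-b(p)|\le Cb(p)|u-p|/(pq)$. By Lemma 4.1 the window contributes at most $Cb(p)/m$. The rest contributes at most $C(1+b(p))e^{-cmpq}$. Since $b(p)\ge c(pq)^L$, this is also at most $Cb(p)/m$ if $\Lambda$ is large enough. It follows that

$$|T(p)-p|\le C/m,\qquad b(T(p))\le b(p)\{1+C/(mpq)\}.$$

For a sufficiently large $C$ and all $u$,

$$b(u)\ge b(p)\left\{1+\phi'(p)(u-p)-C\frac{(u-p)^2}{(pq)^2}\right\}.\tag{4.4}$$

Inside the window this is Taylor's formula, and outside it the right side is negative.

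If $U$ has density $k(\cdot,p)$, then $i(U)$ can be generated in three steps:

$$J\sim\mathrm B(m,p),\qquad\Theta\sim\mathrm{Beta}(J+1,m-J+1),\qquad i(U)-J\sim\mathrm B(n-m,\Theta).$$

Since $|U-i(U)/n|\le1/n$, this gives $|\mathbf EU-p|\le C/m$ and $\mathbf E(U-p)^2\le Cpq/m$. By (4.4),

$$\bar b(p)\ge\mathbf E\,b(U)\ge b(p)\{1-C/(mpq)\}.$$

Thus $(1-T')_+\le C/(mpq)$, and integration completes the proof. □

The conditions in (d) allow the guess to have the wrong tails. They hold, for example, for any normal $f$ with any normal guess.

## 5 The total error of $f_n^{(m)}$

We begin with an analogue of Devroye's equivalence theorem for kernel estimates [9, Chapter 3]. No condition such as $m/n\to0$ is needed.

**Theorem 5.1** *Fix a guess $\psi$ and integers $1\le m_n\le n$. The following are equivalent:*

*(i) $m_n\to\infty$;*

*(ii) $\|f_n^{(m_n)}-f\|_1\to0$ almost surely for every $f$;*

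*(iii) $\|f_n^{(m_n)}-f\|_1\to0$ in probability for some $f\ne\psi$.*

*Under (i), statement (ii) also holds for data-dependent guesses that converge to $\psi$ in $L_1$ almost surely.*

**Proof.** Theorem 3.1 and the Borel–Cantelli lemma show that the stochastic error tends to zero almost surely, uniformly in $m$ and $\psi$. Theorem 4.1(b), applied to each outcome, gives (i)⇒(ii) and the last statement. The implication (ii)⇒(iii) is clear.

Suppose that (iii) holds and that $m_n=m$ along a subsequence. Along it, $\bar f_n^{(m)}\to f$. Also $\bar B_n$ tends to the polynomial obtained by replacing $h_{i(u),j}$ by $b_{m,j}(u)$. Call this polynomial $Q$. Then $\Psi=Q\circ F$, and (4.1) gives

$$Q'(p)=\int_0^1(m+1)\sum_jb_{m,j}(u)b_{m,j}(p)\,Q'(u)\,du\qquad(0\le p\le1).$$

This kernel is positive for $0<u<1$ and integrates to one. Evaluating at a maximum of $Q'$ shows that $Q'$ is constant. Hence $f=\psi$, a contradiction. □

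Albers *et al.* [2] compare their estimate with kernel estimates numerically. The next theorem gives a theoretical comparison. An estimate is *linear* if it has the form $n^{-1}\sum_i\kappa(\cdot,X_i)$, with a nonrandom kernel $\kappa$ that is integrable for $dx\,\psi(x')dx'$. This covers kernel estimates with nonrandom variable bandwidths or transformations, and the estimate of Hjort and Glad [14] with a fixed start. The failure of linear methods under inhomogeneous smoothness is a known phenomenon; see Donoho *et al.* [11].

**Theorem 5.2** *Fix a guess $\psi$, and let $\mathcal F_V=\{f:V(f,\psi)\le V\}$.*

*(a) If $n^{-1/2}\le V\le n^{1/4}$ and $m=\lceil(nV^2)^{2/3}\rceil$, then*

$$c\,(V/n)^{1/3}\le\inf_{\hat f}\sup_{f\in\mathcal F_V}\mathbf E\|\hat f-f\|_1\le\sup_{f\in\mathcal F_V}\mathbf E\|f_n^{(m)}-f\|_1\le C\,(V/n)^{1/3}.$$

*(b) If $V\ge2\log(2n+1)$, every linear estimate has maximal risk at least $1/4$ on $\mathcal F_V$.*

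**Proof.** (a) The upper bound combines Theorems 3.1 and 4.1(c).

For the lower bound put $d=\lfloor(nV^2)^{1/3}\rfloor$ and $\eta=\frac16\sqrt{d/n}$. Divide $\mathcal X$ into $d$ pairs of intervals, all of equal $\psi$-measure. Let $f/\psi$ equal $1+\eta$ on one member of each pair and $1-\eta$ on the other. These $2^d$ densities have $V(f,\psi)\le6d\eta\le V$.

Two of them that differ on one pair are at $L_1$ distance $2\eta/d$. The Kullback–Leibler divergence between their samples is at most $3n\eta^2/d=1/12$. Assouad's lemma [20, Theorem 2.12] gives the lower bound $c\eta$.

(b) Let $R$ be the maximal risk, and let $\mathcal Kg=\int\kappa(\cdot,x)g(x)\,dx$. Divide $\mathcal X$ into $2n$ intervals of equal $\psi$-measure. Let $\psi_l$ be $\psi$ conditioned on the $l$th interval. Both $\psi$ and $(\psi+\psi_l)/2$ belong to $\mathcal F_V$. By Jensen's inequality and linearity, $\|\mathcal K\psi_l-\psi_l\|_1\le3R$.

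Take $f=\psi$ and condition on the intervals $l_1,\dots,l_n$ containing the observations. The conditional expectation of the estimate is $n^{-1}\sum_i\mathcal K\psi_{l_i}$. Therefore

$$\mathbf E\Big\|n^{-1}\sum_i\psi_{l_i}-\psi\Big\|_1\le4R.$$

At least half of the intervals are empty, so the left side is at least 1. □

Thus at $V=2\log(2n+1)$ linear estimates fail, while $f_n^{(m)}$ has risk $O((\log n/n)^{1/3})$.

Theorem 5.2 also shows that the order in Theorem 3.1 is sharp in the worst case. Take $V=\varepsilon m^{3/4}n^{-1/2}$, with $m\ge\varepsilon^{-4/3}$ and $\varepsilon$ a small absolute constant. On $\mathcal F_V$ the minimax risk is at least $c\varepsilon^{1/3}m^{1/4}n^{-1/2}$, while the bias is at most $C\varepsilon m^{1/4}n^{-1/2}$. The stochastic error must supply the difference.

It remains to choose $m$. We use the comparison method of Goldenshluger and Lepski [13], with a penalty that depends on neither $f$ nor $\psi$. Put $\delta_m=C_0m^{1/4}/\sqrt n$, and let $\hat m$ minimize $\Gamma(m)+2\delta_m$, where

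$$\Gamma(m)=\max_{m\le m'\le n}\big(\|f_n^{(m)}-f_n^{(m')}\|_1-2\delta_{m'}\big)_+.$$

**Theorem 5.3** *For every $f$, with probability one and for all guesses $\psi$ simultaneously,*

$$\|f_n^{(\hat m)}-f\|_1\le5\min_{m\le n}\Big\{\max_{m\le m'\le n}\beta_{m'}+\delta_m\Big\}+\frac{5Z_n}{\sqrt n}.$$

*In particular, with $V=V(f,\psi)$,*

$$\|f_n^{(\hat m)}-f\|_1\le C\min\Big\{\|f-\psi\|_1,\ \Big(\frac Vn\Big)^{1/3}+\frac V{\sqrt n}\Big\}+\frac{C+5Z_n}{\sqrt n}.\tag{5.1}$$

*For a fixed guess, $f_n^{(\hat m)}$ is strongly $L_1$ consistent for every $f$. Under the conditions of Theorem 4.1(d), its risk is $O(n^{-2/5}(\log n)^{1/5})$.*

**Proof.** Put $\beta_m^*=\max_{m'\ge m}\beta_{m'}$ and $z=Z_n/\sqrt n$. Theorem 3.1 gives $\Gamma(m)\le2\beta_m^*+2z$. By the definitions of $\Gamma$ and $\hat m$,

$$\|f_n^{(\hat m)}-f_n^{(m)}\|_1\le\Gamma(m\wedge\hat m)+2\delta_{m\vee\hat m}\le2\{\Gamma(m)+2\delta_m\}.$$

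Adding $\|f_n^{(m)}-f\|_1\le\beta_m^*+\delta_m+z$ proves the first inequality.

For (5.1), use Theorem 4.1(a) with $m=1$, and Theorem 4.1(c) with $m=\min\{n,\max\{1,\lceil(nV^2)^{2/3}\rceil\}\}$. Consistency follows from Theorem 4.1(b), with $m=\lceil\sqrt n\,\rceil$. The last rate follows from Theorem 4.1(d), with $m$ of order $(\sqrt n\log n)^{4/5}$. □

In (5.1) the guess may be any almost everywhere positive density estimate computed from the same data. Adapting it costs at most a constant factor and a term of order $n^{-1/2}$. A correct parametric fit therefore keeps its rate, without sample splitting or a logarithmic loss. For fixed $f$ and $\psi$ satisfying Theorem 4.1(d), the rate is faster than $n^{-3/8}$, as anticipated in [1].

**Remark.** The estimate of Hjort and Petrone [15] is $f_{n-2}^{(n-2)}$, computed from the inner observations with the uniform guess on the sample range. Applying Theorem 3.1 conditionally on the two extremes bounds its expected stochastic error by $Cn^{-1/4}$, for every density. We have not evaluated $C_0$, so the rule for $\hat m$ would need numerical calibration before practical use.

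## References

[1] C.J. Albers and W. Schaafsma. Details on the standard error of a special density estimate. Report, University of Groningen.

[2] C.J. Albers and W. Schaafsma. Estimating a density by adapting an initial guess. *Computational Statistics & Data Analysis*, 42:27–36, 2003.

[3] Y. Baraud, H. Halconruy, and G. Maillard. Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

[4] R. Bassett and J. Sharpnack. Fused density estimation: theory and methods. *Journal of the Royal Statistical Society B*, 81:839–860, 2019.

[5] L. Birgé. Estimating a density under order restrictions: nonasymptotic minimax risk. *Annals of Statistics*, 15:995–1012, 1987.

[6] S.-O. Chan, I. Diakonikolas, R.A. Servedio, and X. Sun. Efficient density estimation via piecewise polynomial approximation. *Proceedings of STOC*, 604–613, 2014.

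[7] C. Cheng. Uniform consistency of generalized kernel estimators of quantile density. *Annals of Statistics*, 23:2285–2291, 1995.

[8] R. De Bruin, D. Salomé, and W. Schaafsma. A semi-Bayesian method for nonparametric density estimation. *Computational Statistics & Data Analysis*, 30:19–30, 1999.

[9] L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York, 1985.

[10] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation.* Springer, New York, 2001.

[11] D.L. Donoho, I.M. Johnstone, G. Kerkyacharian, and D. Picard. Density estimation by wavelet thresholding. *Annals of Statistics*, 24:508–539, 1996.

[12] M. Falk. On the estimation of the quantile density function. *Statistics & Probability Letters*, 4:69–73, 1986.

[13] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39:1608–1632, 2011.

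[14] N.L. Hjort and I.K. Glad. Nonparametric density estimation with a parametric start. *Annals of Statistics*, 23:882–904, 1995.

[15] N.L. Hjort and S. Petrone. Nonparametric quantile inference using Dirichlet processes. In *Advances in Statistical Modeling and Inference*. World Scientific, 2007. Also arXiv:2608.08355.

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[17] N. Jacobsen and N. Neumeyer. Local polynomial estimation of quantile density functions. arXiv:2607.16016, 2026.

[18] S. Karlin. *Total Positivity*, Volume I. Stanford University Press, 1968.

[19] E. Parzen. Nonparametric statistical data modeling. *Journal of the American Statistical Association*, 74:105–121, 1979.

[20] A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, New York, 2009.

[21] A. Visintin. Strong convergence results related to strict convexity. *Communications in Partial Differential Equations*, 9:439–466, 1984.
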